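# The Communication Cost of Joint Graph and Temporal Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed graph filter pays for its selectivity with exchanges between neighbors. Autoregressive moving average (ARMA) recursions were introduced in part to lower this cost for time-varying signals. We determine the least possible cost, up to logarithmic factors, for every joint graph and temporal response that is Lipschitz in the graph frequency. Each pole of a rational approximation places a load on nearby graph frequencies. The number of exchanges is the *peak*, over graph frequency, of the load *summed* over temporal frequencies. One periodically driven wave recursion attains this number, and no universal linear scheme does better. For rational responses with simple poles we find the exact asymptotic cost. For separable responses, no scheme beats finite impulse response filtering by more than constant factors. For a fan filter with transition width $\Delta$, polylogarithmically many exchanges per sample suffice, while every stable time-invariant recursion needs order $1/\Delta$.

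## I. Introduction

Graph filters act on the spectrum of a signal that lives on the nodes of a network. They can be run distributedly because multiplying by the graph Laplacian takes one exchange of values between neighbors. A finite impulse response (FIR) filter of order $K$ takes $K$ exchanges [2]. If the signal changes in time, this price is paid again for every sample.

Isufi, Loukas, Simonetto and Leus [1] proposed ARMA recursions as an alternative. Their filters are *universal*, meaning that the coefficients do not depend on the graph, and they filter a time-varying signal jointly in graph and temporal frequency. Sharp responses can have a rational order far below their polynomial order, so large savings seem possible. Yet a recursion stopped after $Q$ exchanges is a polynomial of degree at most $Q$ [1, Remark 1], so nothing is saved on a single signal. Any saving must come from sharing exchanges between samples. The joint design problem was left open in [1].

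Later designs include separable recursions [3] and the Fourier–Chebyshev method [4], which runs one FIR filter per temporal frequency. Recent lower bounds on matrix–vector products concern one function of the matrix [5], and do not say how the costs of several functions on several vectors combine. The closest precedent for our algorithm comes from wave simulation, where one run yields Helmholtz solutions for several frequencies with different sources [6], [7]. We take the use of a shared wave from that work. To our knowledge, the optimal cost of a prescribed joint response has not been characterized.

We make two contributions.

*(i) The cost of an arbitrary response (Section III).* We show that the optimal number of exchanges equals the smallest peak load of a family of rational approximants, up to logarithmic factors independent of the number of samples. The converse extracts such approximants from an arbitrary linear scheme. At polynomially higher accuracy it extends to deterministic adaptive algorithms, such as conjugate gradients.

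*(ii) When rational filters save communication (Section IV).* Filters that are sharp at different graph frequencies can share their exchanges, even on unrelated signals. Copies of one filter cannot. We also prove an exponential gap between periodic and time-invariant recursions.

Section V concludes. The graph is fixed in time throughout. Designs tailored to a known graph, such as edge-variant filters [8], are outside our model.

**Notation and terminology.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the maximum on $[-1,1]$. The open unit disc is $\mathbb D$, and $H^2$ is its Hardy space. The Chebyshev polynomials are $T_k$ and $U_k$, and $e_j$ is a coordinate vector. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## II. Preliminaries

Let $L$ be the real symmetric representation matrix of a graph on $N$ nodes, with $\|L\|\le1$. The shifted normalized Laplacian is the standard example. An *exchange* is one multiplication of a graph signal by $L$. Signals may be complex, as in [1].

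**Joint filters.** Consider a joint response $H(\omega,\lambda)$ acting on a block of $M$ samples. Each node can take a temporal discrete Fourier transform without communicating. The task is then to compute

$$f_1(L)x_1,\ \dots,\ f_M(L)x_M,\qquad f_j(\lambda)=H(2\pi j/M,\lambda),$$

for $M$ unrelated signals. We allow any list $F=\operatorname{diag}(f_1,\dots,f_M)$.

Long blocks and streams have essentially the same cost per sample. Indeed, a continuous $H$ is within any $\delta>0$ of a response with finitely many temporal taps, say $2b+1$. Overlap–save then turns a block scheme into a periodic streaming scheme with $M-2b$ outputs per block. Conversely, a streaming scheme of bounded delay can be applied to a cyclically extended block. For $M\ge4b$ each input is used at most twice, so an error $\varepsilon$ becomes at most $\sqrt2(\varepsilon+\delta)+\delta$.

**Distributed schemes.** A *scheme with $Q$ exchanges* forms messages $m_1,\dots,m_Q$ and outputs $z_1,\dots,z_M$ by

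$$m_t=\sum_jE_{tj}x_j+\sum_{s<t}A_{ts}Lm_s,\qquad z_k=\sum_jD_{kj}x_j+\sum_tR_{kt}Lm_t.\tag{1}$$

The scalar coefficients do not depend on the graph, and local memory is unrestricted. This covers FIR filters and finite runs of parallel and periodic ARMA filters. The response is the $M\times M$ matrix polynomial

$$P(\lambda)=D+\lambda R(I-\lambda A)^{-1}E,$$

with $A$ strictly lower triangular. Its *error* is $\|P-F\|_\infty$. Since the eigenvalues of cycles are dense in $[-1,1]$, error at most $\varepsilon$ is equivalent to

$$\sum_j\|z_j-f_j(L)x_j\|^2\le\varepsilon^2\sum_j\|x_j\|^2\tag{2}$$

for all graphs and inputs. Let $Q_\varepsilon(F)$ be the least number of exchanges that achieves this error.

**Poles and load.** Put $\lambda=(w+w^{-1})/2$, and regard every function of $\lambda$ also as a function of $w$. The circle $w=e^{i\theta}$ covers $[-1,1]$. Each point $p\notin[-1,1]$ corresponds to one $a(p)\in\mathbb D$, with $a(\infty)=0$.

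Let $r$ be rational with no pole on $[-1,1]$, and let $a_1,\dots,a_K$ be its poles in $\mathbb D$, with multiplicity. Its *order* is $K$, and its *load* is

$$\mu_r(\theta)=\sum_{k=1}^K\frac{1-|a_k|^2}{|e^{i\theta}-a_k|^2}.$$

This sum is familiar from Bernstein inequalities for rational functions [9]. Its mean is $K$. A polynomial of degree $K$ has constant load $K$, whereas a pole at distance $d$ from the circle gives a peak of height about $1/d$ and width about $d$. Define

$$\Lambda_\varepsilon(F)=\inf\Big\{\max_\theta\sum_j\mu_{r_j}(\theta):\ r_j\text{ rational},\ \|f_j-r_j\|_\infty\le\varepsilon\text{ for all }j\Big\}.$$

We will use

$$\beta_a(w)=\frac{w-a}{1-\bar aw},\qquad \kappa(a,w)=1-|\beta_a(w)|^2=\frac{(1-|a|^2)(1-|w|^2)}{|1-\bar aw|^2}.$$

For the Blaschke product $B=\prod_k\beta_{a_k}$, the function $rB$ is analytic in $\mathbb D$, and

$$\mu_r(\theta)=|B'(e^{i\theta})|=\lim_{t\uparrow1}\frac{-\log|B(te^{i\theta})|}{1-t}.\tag{3}$$

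The first-order response with pole $a$ is

$$g_a=\frac1{w-a}+\frac1{w^{-1}-a}=\frac{2\lambda-2a}{1-2a\lambda+a^2}=2\sum_{k\ge1}a^{k-1}T_k(\lambda).$$

**Smoothing.** Let $f_\rho$ be obtained by multiplying the $k$-th Chebyshev coefficient of $f$ by $\rho^k$. This is convolution in $\theta$ with the Poisson kernel.

A rational response can be written as $r=c_0+s(w)+s(1/w)$, where $s$ is the sum of its principal parts in $\mathbb D$. Smoothing replaces $s(w)$ by $s(w/\rho)$. It therefore moves each pole $a$ to $\rho a$ and convolves the load with the Poisson kernel. In particular, it cannot increase the peak of a total load.

## III. The Cost of a Joint Response

### A. Main result

In Theorems 1, 3 and 4 we assume that each $f_j$ is bounded by $1$ and has Lipschitz constant at most $S\ge1$. We take $0<\varepsilon\le1/2$ and put $\ell=\log(S/\varepsilon)$.

**Theorem 1.** *For every $M$ and every such list $F$,*

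$$c\,\ell^{-2}\,\Lambda_{3\varepsilon}(F)\ \le\ Q_\varepsilon(F)\ \le\ C\,\ell^{2}\,\Lambda_{\varepsilon/2}(F).$$

The mean of the total load is the sum of the rational orders. When the poles are spread evenly, the cost is therefore governed by the ARMA orders. When they pile up at one graph frequency, the individual peaks add.

We prove the two inequalities in the next two subsections. Both use the fixed radius $\rho=1-c(\varepsilon/S)^2$, chosen so that

$$\|f_j-(f_j)_\rho\|_\infty\le CS\sqrt{1-\rho}\le\varepsilon/4.$$

We also fix $n_0\le CS/\varepsilon$ such that each $f_j$ is within $\varepsilon/2$ of a polynomial of degree at most $n_0$. This is possible by Jackson's theorem.

### B. Sharing one wave recursion

Take a finite set of distinct poles $b\in\mathbb D$, each with its own input $x_b$. Starting from $y_{-1}=y_0=0$, run

$$y_{t+1}=2Ly_t-y_{t-1}+\sum_b\varphi_{b,t}\,x_b,\qquad 0\le t<n,\tag{4a}$$

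and read out

$$v_b=2\sum_{t=0}^{n-1}b^t\,(Ly_{t+1}-y_t).\tag{4b}$$

This takes $n$ exchanges, however many poles there are.

An impulse at time $s$ gives $y_{t+1}=U_{t-s}(L)$, and $\lambda U_k-U_{k-1}=T_{k+1}$. Put $X_b(w)=\sum_s\varphi_{b,s}w^s$. For bounded coefficients, the response from $x_{b'}$ to $v_b$ is

$$2\sum_{t<n}\sum_{s\le t}b^t\varphi_{b',s}T_{t-s+1}
=X_{b'}(b)\,g_b-2\sum_{t\ge n}\sum_{s\le t}b^t\varphi_{b',s}T_{t-s+1}.\tag{5}$$

Thus the inputs are separated, up to an exponentially small tail, if $X_{b'}$ equals one at $b'$ and vanishes at the other poles.

**Theorem 2.** *Let $r_1,\dots,r_M$ be rational with $\|r_j\|_\infty\le2$. Suppose that $\sum_j\mu_{r_j}\le\Lambda$ and that each $\mu_{r_j}\le\Lambda_1$, where $\Lambda_1\ge1$. For $0<\varepsilon\le1/2$, successive runs of (4) implement these responses with error $\varepsilon$ using at most*

$$C\Lambda\log^2(\Lambda_1/\varepsilon)$$

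*exchanges.*

*Proof. Step 1: simple poles with moderate residues.* Fix a nonconstant $r=r_j$, of order $K\le\Lambda_1$, and let $B$ be its Blaschke product. We apply a Frostman shift [10].

The product $B$ has fewer than $K$ critical points in $\mathbb D$. By comparing areas, there is $\eta$ with $|\eta|\le\varepsilon/20$ at distance at least $\tau=\varepsilon/(40\sqrt K)$ from their images. The equation $B(b)=\eta$ has $K$ simple roots in $\mathbb D$. Each belongs to an inverse branch of $B$ defined on the disc of radius $\tau$ about $\eta$. Cauchy's estimate for that branch gives $|B'(b)|\ge\tau$.

Put $q=B/(B-\eta)$ and $\tilde r(w)=r(w)q(w)q(1/w)$. On the circle $|q-1|\le\varepsilon/19$, so $\|\tilde r-r\|_\infty\le\varepsilon/2$. The function $(B-\eta)\tilde r=rB\,q(1/w)$ is analytic and bounded by $3$ in $\mathbb D$. Since $\tilde r(w)=\tilde r(1/w)$, it follows that

$$\tilde r=c_0+\sum_b\gamma_b\,g_b,\qquad|\gamma_b|\le3/\tau\le C\sqrt{\Lambda_1}/\varepsilon.$$

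The points $b$ are the zeros of the Blaschke product $(B-\eta)/(1-\bar\eta B)$. Its derivative has modulus at most $2|B'|$ on the circle. By (3), the load at most doubles.

Do this for every $j$. Keep the poles of different responses as separate items, and set $x_b=x_j$ when $b$ belongs to $\tilde r_j$.

*Step 2: grouping.* For $d=1/2,1/4,\dots$, form the class of poles with $d<1-|b|\le2d$. Every pole has $1-|b|\ge1/(2\Lambda_1)$. Hence there are at most $\log_2(4\Lambda_1)$ nonempty classes, and each has $d\ge1/(4\Lambda_1)$.

A pole of class $d$ whose argument is within $20d$ of $\theta$ contributes at least $c/d$ to the load at $\theta$. So at most $C\Lambda d$ poles of the class have this property. Greedy coloring splits the class into at most $C\Lambda d$ groups, within which the arguments are at least $20d$ apart. Each group has at most $C/d$ members.

*Step 3: one run per group.* Let $b'$ be the $k$-th neighbor of $b$ in its group, counted along the shorter arc. Then $|1-\bar b'b|\ge20dk/\pi$, so $\kappa(b',b)\le0.4/k^2$. Consequently

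$$X_b(w)=\prod_{b'\ne b}\frac{\beta_{b'}(w)}{\beta_{b'}(b)},$$

with the product taken over the group, is bounded in $\mathbb D$ by an absolute constant. So are its Taylor coefficients $\varphi_{b,s}$.

The tail in (5) is then at most

$$C\sum_{t\ge n}(t+1)(1-d)^t\le Cd^{-2}e^{-dn/2}.$$

The error matrix of the group has norm at most $Cd^{-3}e^{-dn/2}$.

Output $z_j=c_0x_j+\sum_b\gamma_bv_b$, using the constant and the poles of $\tilde r_j$. The errors of the groups form a block-diagonal matrix. Copying the inputs has norm at most $\sqrt{\Lambda_1}$, and combining the outputs has norm at most $C\Lambda_1/\varepsilon$. Hence $n=\lceil Cd^{-1}\log(\Lambda_1/\varepsilon)\rceil$ makes the total truncation error at most $\varepsilon/2$.

Each class costs at most $C\Lambda d\cdot n\le C\Lambda\log(\Lambda_1/\varepsilon)$ exchanges. Summing over the classes proves the claim. ∎

**Remark 1.** The saving does not come from packing data into numbers of very high precision. All coefficients and run lengths are bounded by a fixed power of $\Lambda_1/\varepsilon$, and $\|U_k\|_\infty=k+1$. The gain from inputs to messages, and from message errors to outputs, is therefore also bounded by such a power, independently of $M$ and $N$.

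*Proof of the upper bound in Theorem 1.* Take approximants with error $\varepsilon/2$ and peak total load $\Lambda$. Replace those of order above $n_0$ by Jackson polynomials. The orders sum to at most $\Lambda$, so the peak load at most doubles. Now smooth with radius $\rho$. The error is at most $3\varepsilon/4$, and each individual load is at most $2n_0/(1-\rho)\le C(S/\varepsilon)^3$. Apply Theorem 2 with accuracy $\varepsilon/4$. ∎

### C. The converse

A general scheme mixes all its inputs, so its exchanges cannot be assigned to individual signals. The next lemma supplies a quantity that can be divided among them.

**Lemma 1.** *(a) The responses of schemes with $Q$ exchanges are exactly the functions*

$$P=D+\sum_{k\ge1}RA^{k-1}E\,(w^k+w^{-k}),\tag{6}$$

*with $A$ strictly lower triangular of size $Q$. In particular, $P_\rho$ also needs at most $Q$ exchanges.*

*(b) For each such $P$ there is an $M\times M$ matrix polynomial $\Theta(w)$, unitary on the circle, such that $P\Theta$ is a polynomial in $w$ and*

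$$|\det\Theta(w)|\ge|w|^Q\qquad(w\in\mathbb D).\tag{7}$$

*Proof.* (a) For $\alpha=2a/(1+a^2)$,

$$\frac{\lambda}{1-\alpha\lambda}=\frac{a(1+a^2)}{1-a^2}+\frac{(1+a^2)^2}{2(1-a^2)}\,g_a(\lambda).$$

The power series $a\mapsto\alpha$ is invertible, so it acts bijectively on strictly lower triangular matrices. Substituting such a matrix in the identity converts either form of $P$ into the other, with new coefficient matrices. Smoothing multiplies $A$ and $R$ in (6) by $\rho$.

(b) Let $\mathcal M$ consist of those $h=\sum_kh_kw^k\in H^2(\mathbb C^M)$ for which $Ph\in H^2(\mathbb C^M)$. This space is closed and invariant under multiplication by $w$. For $i\ge1$, the coefficient of $w^{-i}$ in $Ph$ is $RA^{i-1}\sum_kA^kEh_k$. So $\mathcal M$ has codimension at most $Q$ and contains $w^QH^2(\mathbb C^M)$.

By the Beurling–Lax theorem in finite codimension [11, Ch. 2], $\mathcal M=\Theta H^2(\mathbb C^M)$. Here $\Theta$ is rational, analytic in $\mathbb D$ and unitary on the circle, and $\det\Theta$ is a Blaschke product of degree $\operatorname{codim}\mathcal M$. Since $w^Q\Theta^{-1}$ is analytic, $\Theta$ is a polynomial and $\det\Theta$ vanishes only at $0$. This gives (7). ∎

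Let $\Phi_j$ be row $j$ of $\Theta$. By Hadamard's inequality and (7),

$$\sum_j-\log\|\Phi_j(w)\|\le Q\log(1/|w|).\tag{8}$$

The terms on the left are nonnegative potentials, one for each signal. The next theorem converts the $j$-th potential into poles of an approximant to $f_j$.

**Theorem 3.** *Suppose that a scheme with $Q$ exchanges has error $\varepsilon$. For every integer $m\ge1$ there are rational $r_1,\dots,r_M$ with*

$$\|f_j-r_j\|_\infty\le\Big(2+\frac{C\ell}{\sqrt m}\Big)\varepsilon,\qquad\sum_j\mu_{r_j}(\theta)\le CmQ\quad\text{for all }\theta.$$

(See the appendix for the proof.)

Taking $m=\lceil C^2\ell^2\rceil$ completes the proof of Theorem 1. Taking $m=1$ gives $Q_\varepsilon\ge c\Lambda_{C\ell\varepsilon}$, which moves the logarithmic loss from the cost to the accuracy.

### D. Adaptive algorithms

Methods such as conjugate gradients choose their coefficients from global inner products, and are not of the form (1). They obey the same lower bound after a change of accuracy, apart from one exchange per signal.

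**Theorem 4.** *Suppose that a deterministic algorithm sees the whole inputs, makes at most $Q$ adaptive products of $L$ with real vectors, and otherwise computes freely. Suppose that it achieves (2) with accuracy $c(\varepsilon/S)^3$ for all real inputs and all real symmetric $L$ of norm at most one, of every size. Then $Q\ge Q_{2\varepsilon}(F)-M$.*

(See the appendix for the proof.)

## IV. When Rational Filters Save Communication

### A. The exact cost of rational responses

For the responses produced by the parallel ARMA filters of [1], the cost at high accuracy can be found exactly.

**Theorem 5.** *Fix rational responses $f_1,\dots,f_M$, not all constant, whose poles are finite, simple and outside $[-1,1]$. Let $\nu(p)$ be the number of responses that have a pole at $p$. Then*

$$\lim_{\varepsilon\to0}\frac{Q_\varepsilon(F)}{\log(1/\varepsilon)}=\max_p\frac{\nu(p)}{\log(1/|a(p)|)}.$$

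*Proof.* Constants in this proof may depend on $F$.

For the lower bound, fix a pole $p$ and write $a=a(p)$ and $\nu=\nu(p)$. Restrict the scheme to the $\nu$ signals whose responses have this pole. Take $\Theta$ from Lemma 1 for the restricted scheme, and let $B_j$ be the Blaschke product of $f_j$. The function

$$\det\big[\operatorname{diag}(B_j)\,(P-F)\,\Theta\big]$$

is analytic in $\mathbb D$, and its modulus is at most $\varepsilon^\nu$ on the circle. At $w=a$ every $B_j$ vanishes, so the modulus there is

$$|\det\Theta(a)|\prod_j|(B_jf_j)(a)|\ge c|a|^Q.$$

Hence $|a|^Q\le C\varepsilon^\nu$.

For the upper bound, expand each $f_j$ as a constant plus a combination of the $g_a$. Move the $\nu$ copies of each $a$ to $a+k\varepsilon$, for $0\le k<\nu$. This changes the responses by $O(\varepsilon)$.

Run (4) once, with all the poles. For a copy $b$ of $a$, let $X_b$ be $\varepsilon^{\nu-1}$ times its Lagrange interpolation polynomial, and multiply $v_b$ by $\varepsilon^{1-\nu}$. The $X_b$ have bounded degree and bounded coefficients. By (5), the error in this output is $O\big(\varepsilon^{1-\nu}(|a|+M\varepsilon)^n\big)$. All errors are $O(\varepsilon)$ when $n$ is $1+o(1)$ times the claimed value. A constant rescaling of $\varepsilon$ finishes the proof. ∎

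For $M=1$ this is Bernstein's classical rate. If no two responses share a pole, all $M$ signals together cost asymptotically as much as the hardest one.

### B. Separable responses

Let $\deg_\varepsilon f$ be the least degree of a polynomial within $\varepsilon$ of $f$, that is, its FIR order. When all responses coincide, we obtain a bound with no logarithmic loss.

**Theorem 6.** *For every continuous $f$, every $M$ and every $\varepsilon>0$,*

$$\frac{\deg_{C\varepsilon}f-1}{8}\ \le\ \frac{Q_\varepsilon(fI_M)}{M}\ \le\ \deg_\varepsilon f.$$

(See the appendix for the proof.)

Suppose that $H(\omega,\lambda)=h(\omega)f(\lambda)$, with $|h|\ge1/2$ at $M'$ of the temporal frequencies. Restricting to them and dividing by $h$ gives

$$Q_\varepsilon\ge M'(\deg_{C\varepsilon}f-1)/8.$$

So separable designs, proposed in [1] and developed in [3], pay a constant fraction of the FIR order at every frequency in their temporal passband.

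### C. Moving cut-offs and periodic recursions

Fix $0<\Delta\le1/10$ and $0<\varepsilon\le1/2$, and put $\ell_0=\log(1/(\varepsilon\Delta))$. Following Newman's construction [12], define

$$Z(x)=\prod_{k=0}^{\lceil\log_2(1/\Delta)\rceil}\Big(\frac{2^k\Delta-x}{2^k\Delta+x}\Big)^{n},\qquad n=\lceil\log(1/\varepsilon)\rceil,\qquad \sigma=\frac1{1+Z^2}.$$

For $x\in[\Delta,2]$, one of the fractions has modulus at most $1/3$ and the others at most $1$. Also $Z(-x)=1/Z(x)$. Hence $\sigma$ takes values in $[0,1]$, is at least $1-\varepsilon$ on $[\Delta,2]$, and is at most $\varepsilon$ on $[-2,-\Delta]$. Thus $\sigma(\lambda_j-\lambda)$ is a low-pass filter with cut-off $\lambda_j$.

**Corollary 1.** *Consider at most $M$ such filters, with cut-offs in $[-3/4,3/4]$ that are at least $1/M$ apart. They can be applied to unrelated signals, with error $\varepsilon$, using $C\ell_0^4(M+\ell_0/\Delta)$ exchanges in total.*

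*Proof.* The order of $\sigma$ is at most $C\ell_0^2$. At a pole we have $|Z|=1$, which forces $x=iy$ with $y$ real. The equation $Z^2=-1$ then requires $4n\sum_k\arctan(|y|/(2^k\Delta))\ge\pi$, so $|y|\ge c\Delta/n$.

Let $p=\lambda_j+iy$ and $a=a(p)$. If $|y|\ge1$, the load of this pole is at most $C$. Otherwise $|a|\ge c$ and $1-|a|\le C|y|$, because $|\lambda_j|\le3/4$. On the circle,

$$|\lambda-p|=\frac{|w-a|\,|1-aw|}{2|a|}\le C|w-a|.$$

The load of the pole is therefore at most $C|y|/((\lambda-\lambda_j)^2+y^2)$. Summing over $j$ gives at most $C(M+1/|y|)$.

Apply Theorem 2 with $\Lambda=C\ell_0^2(M+\ell_0/\Delta)$ and $\Lambda_1=C\ell_0^3/\Delta$. ∎

For small $\varepsilon$, Bernstein's inequality shows that even one of these filters needs $c/\Delta$ exchanges. Up to logarithms, about $1/\Delta$ different filters can thus be applied to as many signals for the price of one.

Now let the cut-off move with the temporal frequency. Take a continuous window $0\le\chi\le1$ that equals $1$ on $[\pi/3,2\pi/3]$ and vanishes outside $[\pi/4,3\pi/4]$. Consider the fan filter

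$$H_\Delta(\omega,\lambda)=\chi(\omega)\,\sigma(\cos\omega-\lambda).$$

By Corollary 1, a periodic scheme with long blocks implements it with error $O(\varepsilon)$ using $C\ell_0^4$ exchanges per sample.

We compare this with time-invariant recursions that use $K$ exchanges per sample. They are obtained by replacing the coefficients in (1) with temporal filters, so their joint response is

$$D(\zeta)+\lambda R(\zeta)\big(I-\lambda A(\zeta)\big)^{-1}E(\zeta),\qquad\zeta=e^{-i\omega},\tag{9}$$

where $A$ is $K\times K$. Stability on all graphs requires that $A$ be analytic on $|\zeta|\le1$, and that $I-\lambda A(\zeta)$ be invertible there for all $\lambda\in[-1,1]$. The parallel ARMA$_K$ filter has $A=\zeta\operatorname{diag}(\psi^{(k)})$, and FIR filters have strictly triangular $A$.

**Theorem 7.** *Let $\varepsilon$ be below a suitable absolute constant. If a stable response (9) is uniformly within $\varepsilon$ of $H_\Delta$, up to an arbitrary delay, then $K\ge1/(64\Delta)$.*

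*Proof.* The eigenvalues of $A(\zeta)$ avoid $(-\infty,-1]\cup[1,\infty)$. The map $a\mapsto2a/(1+a^2)$ takes $\mathbb D$ conformally onto this slit plane. Let $a_1(\zeta),\dots,a_K(\zeta)\in\mathbb D$ be the preimages of the eigenvalues. For fixed $\zeta$, they include all poles of (9) in $\mathbb D$, with multiplicity.

The function $\sum_k(1+\zeta a_k)/(1-\zeta a_k)$ is analytic on $|\zeta|\le1$, since it is the trace of an analytic matrix function. It equals $K$ at $\zeta=0$. The mean value property of its real part gives

$$\frac1{2\pi}\int_{-\pi}^{\pi}\mu(\omega)\,d\omega=K,\qquad\mu(\omega)=\sum_k\frac{1-|a_k(e^{-i\omega})|^2}{|e^{i\omega}-a_k(e^{-i\omega})|^2}.\tag{10}$$

Fix $\omega\in[\pi/3,2\pi/3]$. Let $r$ be the response at this frequency with the delay removed. Put $B=\prod_k\beta_{a_k}$ and $w_0=(1-\Delta)e^{i\omega}$. On the circle $|r|\le2$. Moreover, $|r|\le2\varepsilon$ for $\theta\in[\omega-4\Delta,\omega-2\Delta]$, and $|r-1|\le2\varepsilon$ for $\theta\in[\omega+2\Delta,\omega+4\Delta]$.

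Both arcs have harmonic measure at least $c$ at $w_0$. The two-constants theorem, applied to $rB$ and $(r-1)B$, gives $|B(w_0)|\le6(2\varepsilon)^c\le1/2$. Since $|1-\bar aw_0|\ge|e^{i\omega}-a|/2$,

$$\tfrac34\le1-|B(w_0)|^2\le\sum_k\kappa(a_k,w_0)\le8\Delta\,\mu(\omega).$$

This holds on one sixth of the circle, so (10) gives $K\ge1/(64\Delta)$. ∎

For this response, no stable time-invariant recursion, whatever its memory and delay, gets below order $1/\Delta$. Periodic coefficients and block buffering reduce the cost to a power of $\log(1/\Delta)$.

## V. Conclusions

The communication cost of universal graph-temporal filtering is determined, up to logarithmic factors, by the peak load of rational approximants. The result also gives a design method: approximate the response rationally at each temporal frequency, group the poles, and run one wave recursion per group. Every run is finite, so the only condition on the poles is that they avoid $[-1,1]$.

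Rational filters save communication when their sharp features lie at different graph frequencies. For separable responses they save at most constant factors.

We do not claim that the logarithmic factors in Theorem 1 are optimal. We have also not addressed how to compute approximants of minimal peak load, or how the cost grows when delay is limited.

## Appendix

### Proof of Theorem 3

We use the dimension-free form of Wolff's theorem on ideals.

**Wolff's theorem** [13, Theorem 0.1, with $\varphi(s)=s^3$]. *There is an absolute constant $C_0\ge1$ with the following property. Let $\Upsilon$ be an analytic row vector on $\mathbb D$, of any length, with $\|\Upsilon\|\le1$. If $\tau$ is analytic and $|\tau|\le\|\Upsilon\|^3$ on $\mathbb D$, then $\tau=\Upsilon h$ for an analytic column $h$ with $\|h\|\le C_0$.*

The uniform bound on $h$ comes from the proof in [13], through its estimate (1.3) and Theorem 1.2.

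Fix $j$. Write $\Phi=\Phi_j$, $\Psi=\Phi^{\otimes m}$ and

$$u=-\log\|\Psi\|=-m\log\|\Phi\|.$$

The function $u$ is nonnegative and superharmonic in $\mathbb D$, and it vanishes on the circle. The set $\Omega=\{w\in\mathbb D:\|\Psi(w)\|\le1/2\}$ is compact.

*Step 1: replacing the potential by finitely many points.* We find a finite Blaschke product $B$ with

$$|B|\le e^{-1/2}\ \text{ on }\Omega,\qquad-\log|B|\le Cu\ \text{ near the circle}.\tag{11}$$

As in the construction of Fekete points, minimize

$$\sum_{i<k}\kappa(a_i,a_k)-n$$

over $n\ge0$ and $a_1,\dots,a_n\in\Omega$. A minimum exists because $\kappa$ is continuous and bounded away from zero on $\Omega\times\Omega$. Adding or removing a point cannot lower it. Hence

$$\sum_k\kappa(a_k,w)\ge1\quad(w\in\Omega),\qquad\sum_k\kappa(a_k,a_i)\le2\quad(1\le i\le n).$$

Put $B=\prod_k\beta_{a_k}$. Then $|B|^2=\prod_k(1-\kappa(a_k,\cdot))\le e^{-1}$ on $\Omega$.

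Let $D_i=\{|\beta_{a_i}|\le1/8\}$. On $D_i$, the Schwarz lemma gives $\|\Psi-\Psi(a_i)\|\le1/4$, so $u\ge\log(4/3)$. Also $\kappa(a_k,w)\le\frac97\kappa(a_k,a_i)$ for $w\in D_i$, as one sees by moving $a_i$ to $0$.

At a boundary point $w$ of $\bigcup_iD_i$, all $|\beta_{a_k}(w)|$ are at least $1/8$. Therefore

$$-\log|B(w)|\le C\sum_k\kappa(a_k,w)\le C'\le C''u(w).$$

Outside the discs $-\log|B|$ is harmonic, and it vanishes on the circle. The maximum principle gives (11).

*Step 2: a scalar function generated by $\Psi$.* Put $\delta=1/(128C_0)$, and fix an integer $k_0$ with $e^{-k_0/2}\le\delta^3$. Take $\Upsilon=(\Psi,\delta)/2$ and $\tau=B^{k_0}/64$. We have $\|\Upsilon\|\ge\delta/2$ on $\Omega$ and $\|\Upsilon\|\ge1/4$ elsewhere, so $|\tau|\le\|\Upsilon\|^3$.

Wolff's theorem, after rescaling, gives an analytic $h$ with $\|h\|\le32C_0$ such that

$$v=\Psi h\quad\text{satisfies}\quad|v-B^{k_0}|\le1/4\ \text{ on }\mathbb D.$$

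Thus $v$ has finitely many zeros, and $|v|\ge3/4$ almost everywhere on the circle.

Let $V_j$ be the Blaschke product with these zeros. Since $|v/V_j|\le5/4$, we have $|V_j|\ge1/5$ wherever $|B^{k_0}|\ge1/2$. The maximum principle on $\{|B^{k_0}|>1/2\}$ gives $-\log|V_j|\le-3k_0\log|B|$ there. By (11), near the circle,

$$-\log|V_j|\le-Cm\log\|\Phi_j\|.$$

Sum over $j$, use (8), and take the radial limit (3). This yields

$$\sum_j|V_j'(e^{i\theta})|\le CmQ\qquad\text{for all }\theta.\tag{12}$$

*Step 3: isolating signal $j$.* The function $h$ takes values in $(\mathbb C^M)^{\otimes m}$. Let $h^{(i)}$ be the $\mathbb C^M$-valued function obtained by applying $\Phi$ to every tensor factor of $h$ except the $i$-th. Put

$$\xi=\frac1m\,\Theta\sum_{i=1}^mh^{(i)}.$$

Then $P\xi$ is bounded and analytic, and $\xi_j=v$.

On the circle, $\Phi^*\Phi$ is an orthogonal projection and $\Theta\Phi^*=e_j$. Hence

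$$\xi-ve_j=\frac1m\,\Theta\sum_i(I-\Phi^*\Phi)h^{(i)}.$$

Let $\Pi_i$ be the tensor product with $I-\Phi^*\Phi$ in position $i$ and $\Phi^*\Phi$ elsewhere. The $i$-th term of the sum has norm $\|\Pi_ih\|$. The projections $\Pi_i$ are mutually orthogonal, so

$$\|\xi-ve_j\|\le\frac1m\sum_i\|\Pi_ih\|\le\frac{32C_0}{\sqrt m}.$$

Since $F$ is diagonal and entry $j$ of $\xi-ve_j$ is zero,

$$(P\xi)_j-vP_{jj}=\big((P-F)(\xi-ve_j)\big)_j.$$

The meromorphic function $g=(P\xi)_j/v$ therefore satisfies

$$|P_{jj}-g|\le C\varepsilon/\sqrt m\quad\text{almost everywhere on the circle}.\tag{13}$$

*Step 4: the rational approximant.* Write $g=s+g_0$, where $s$ is the sum of the principal parts of $g$ in $\mathbb D$ and $g_0$ is bounded and analytic. Let $c_0$ be the mean of $P_{jj}$ on the circle, and put

$$r=c_0+s(w)+s(1/w),\qquad r_j=r_\rho.$$

These are rational functions of $\lambda$. The poles of $r$ in $\mathbb D$ are among the zeros of $V_j$, with multiplicity. The load bound follows from (12) and the smoothing property in Section II.

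The function $P_{jj}-r$ is even in $\theta$ and has mean zero. Its negative Fourier coefficients are those of $P_{jj}-g$. The kernel $\sum_{k\ge1}\rho^ke^{-ik\theta}$ has $L^1$ norm at most $C\log(2/(1-\rho))\le C\ell$. So (13) gives

$$\|(P_{jj}-r)_\rho\|_\infty\le C\ell\varepsilon/\sqrt m.$$

Finally, $\|f_j-(P_{jj})_\rho\|_\infty\le\varepsilon/4+\varepsilon$. ∎

### Proof of Theorem 4

Write $\varepsilon'=c(\varepsilon/S)^3$. We first use a resisting oracle, in the manner of Nemirovsky and Yudin [14], to obtain a scheme with small mean-square error.

Let $\mathcal H$ be the space of $\mathbb R^M$-valued functions on $n$ equally spaced angles, with the normalized inner product. Let $L_0$ be multiplication by $\cos\theta$. We construct an isometry $J:\mathcal H\to\mathbb R^N$, with $N=\dim\mathcal H+Q+2M$, and take $L=JL_0J^{\mathsf T}$.

Initially $J$ is defined only on the span $W$ of the constant functions $e_j$, and the inputs are $x_j=Je_j$. Write each query as $Ju+v'$, with $u\in W$ and $v'\perp JW$. Require the range of $J$ to stay orthogonal to $v'$ from then on. Add $L_0u$ to $W$, extend $J$ accordingly, and answer $JL_0u$. At the end, decompose the real and imaginary parts of the outputs in the same way, and extend $J$ to all of $\mathcal H$. The value of $N$ leaves room for these extensions, and every answer agrees with the final $L$.

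Each $u$ is a linear combination of the $e_j$ and of earlier vectors $L_0u$. The same holds for each $J^{\mathsf T}z_k$. These combinations define a scheme (1) with $Q$ exchanges. By (2), the grid mean of $\|P-F\|_F^2$ is at most $M\varepsilon'^2$.

Choose a diagonal polynomial within $\varepsilon'$ of $F$, and take $n$ greater than twice its degree and than $2Q$. The grid then integrates its squared distance from $P$ exactly. The triangle inequality gives

$$\operatorname{tr}\Sigma\le9M\varepsilon'^2,\qquad\Sigma=\frac1{2\pi}\int(P-F)^*(P-F)\,d\theta.$$

It remains to make the error uniform. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $9n_0\varepsilon'^2$. Its rank is at most $M/n_0$. Let $F_0$ be the diagonal matrix of Jackson polynomials, and consider

$$P_\rho(I-\Pi)+F_0\Pi.$$

By Lemma 1(a), this needs at most $Q+n_0\operatorname{rank}\Pi\le Q+M$ exchanges. The Poisson kernel has mean square at most $2/(1-\rho)$. Hence

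$$\|(P-F)_\rho(I-\Pi)\|_\infty\le3\varepsilon'\sqrt{2n_0/(1-\rho)}\le\varepsilon.$$

The total error is at most $\varepsilon+\varepsilon/4+\varepsilon/2\le2\varepsilon$. ∎

### Proof of Theorem 6

The upper bound follows by running $M$ FIR filters. For the lower bound, take a scheme with $Q=qM$ exchanges and error $\varepsilon$, and let $\Theta$ be as in Lemma 1.

Regard $\Phi=\Theta/\sqrt M$ and $G=P\Theta/\sqrt M$ as vectors, with the Frobenius inner product and norm. On the circle, $\|\Phi\|=1$ and $\|G-f\Phi\|\le\varepsilon$. By (7) and the arithmetic–geometric mean inequality, $\|\Phi(w)\|\ge|w|^q$.

The exterior product $G\wedge\Phi$ is analytic. On the circle it equals $(G-f\Phi)\wedge\Phi$, so its norm is at most $\varepsilon$ throughout $\mathbb D$. As in proofs of the corona theorem [10], consider

$$\psi=\frac{\langle G,\Phi\rangle}{\|\Phi\|^2},\qquad\bar\partial\psi=\frac{\langle G\wedge\Phi,\ \Phi'\wedge\Phi\rangle}{\|\Phi\|^4}\qquad(w\ne0).$$

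On the circle $\psi$ equals $\operatorname{tr}P/M$, which is a polynomial in $\lambda$ within $\varepsilon$ of $f$. We show that its terms of high degree can be removed.

Parseval's identity, after an automorphism of the disc, gives

$$(1-|w|^2)^2\|\Phi'(w)\|^2\le1-\|\Phi(w)\|^2.$$

For $w=e^{-y+i\theta}$ the right side is at most $2qy$. Hence $\chi_y(\theta)=2\bar w\,\bar\partial\psi(w)$ satisfies

$$|\chi_y|\le\varepsilon e^{3qy}\frac{\sqrt{2qy}}{\sinh y}\le\varepsilon e^{3qy}\sqrt{2q/y}.\tag{14}$$

Let $c_k(y)$ and $d_k(y)$ be the coefficients of $e^{-ik\theta}$ in $\psi$ and $\chi_y$. Since $2\bar w\bar\partial=-\partial_y+i\partial_\theta$, we have $d_k=kc_k-c_k'$. Also $\psi=O(e^{qy})$ as $y\to\infty$. Therefore, for $k>q$,

$$c_k(0)=\int_0^\infty e^{-ky}d_k(y)\,dy.\tag{15}$$

Put $n=\max(1,\lceil4q\rceil)$, and use the de la Vallée Poussin weights $t_k=\min(1,(k-n)_+/n)$. With $\zeta=e^{-y-i\theta}$, define

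$$K_y(\theta)=\sum_kt_k\zeta^k=\frac{\zeta^{n+1}(1-\zeta^n)}{n(1-\zeta)^2}.$$

The inequality $|1-\zeta^n|\le2(n|1-\zeta|)^{3/4}$ gives $\|K_y\|_{L^1}\le Ce^{-ny}(ny)^{-1/4}$. By (14), (15) and $n-3q\ge n/4$,

$$\Big|\sum_kt_kc_k(0)e^{-ik\theta}\Big|=\Big|\int_0^\infty(K_y*\chi_y)(\theta)\,dy\Big|\le C\varepsilon\int_0^\infty e^{-ny/4}(ny)^{-1/4}\sqrt{q/y}\,dy\le C\varepsilon\sqrt{q/n}.$$

Subtract this sum and its reflection $\theta\mapsto-\theta$ from $\operatorname{tr}P/M$. The result is a polynomial in $\lambda$ of degree at most $2n-1\le8q+1$, and it is within $C\varepsilon$ of $f$. ∎
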